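\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\VV}{\mathbb{V}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Adapting to a Channel Without Revealing It:\\ The Rate--Key Region of Secure ISAC over\\ Gaussian Fading and Binary Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that senses its channel and adapts its code may disclose the channel through the code. We determine how much secret key prevents this. The transmitter senses a fixed state, one of finitely many, from an echo with independent noise. It sends a message at a state-dependent rate to a receiver that knows the state, and an eavesdropper must learn neither the message nor the state. For scalar Gaussian fading channels and for binary symmetric channels, we find the exact region of secrecy rates, key rates and sensing exponent. The eavesdropper may be stronger than the receiver in some states and weaker in others. Inside the region, her observation can be made independent of message and state up to vanishing total variation. Outside it, every reliable and confidential policy lets her rule out a state with vanishing error. An optimal policy uses one superposition code in all states and changes only which layers carry data. For Gaussian fading with a strictly stronger eavesdropper, a key that just suffices for a one-time pad gives exactly the rates of the broadcast approach. If her gain is fixed, an additional key rate $\kappa$ raises the expected rate over a finely quantized regular fading law by an explicit constant times $\sqrt{\kappa}$, as $\kappa\to0$.
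\end{abstract}

\begin{IEEEkeywords}
Integrated sensing and communication (ISAC), sensing privacy, rate adaptation, secret key, superposition coding
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
One purpose of integrated sensing and communication (ISAC) is to let a transmitter match its signal to the environment. A matched signal is also evidence about that environment. Information-theoretic work on secure ISAC has mostly considered i.i.d.\ states \cite{gunlu,ahmadipour}; see \cite{welling} for a survey. Guo and Bloch \cite{guobloch}, building on evasive hypothesis testing \cite{chang}, considered a fixed state and an eavesdropper who wants both the message and the state. They observed that encrypting the message is not enough, because the structure of an adapted code can betray the state. Their achievable region spends key on resolvability, which makes the eavesdropper's observation look i.i.d. When her channel is too good for the available key, their transmitter gives up adaptation. They prove no converse.

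Related problems avoid this difficulty in different ways. State masking in the sense of \cite{merhavshamai} concerns i.i.d.\ states. In \cite{saleh}, one of two fixed states is hidden from an adversary who has the receiver's channel, and the message length is of order $\sqrt n$. Effective secrecy \cite{hou} prescribes an i.i.d.\ observation from the start. The wiretap channel with a shared key \cite{kang} has no state to hide.

This paper shows that the structure of the code may remain visible, provided that it is the same in every state. For Gaussian and binary symmetric channels, the structure that matters is described by one monotone function, which records how much noise each layer of the code tolerates. This leads to three results.
\begin{enumerate}
\item We find the exact region of state-dependent secrecy rates, state-dependent key rates and sensing exponent, for any finite number of states (Theorem~\ref{thm:main}). The converse covers randomized, sequential, echo-adaptive policies. It needs only that the eavesdropper cannot reliably exclude a state.
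\item We find the least key that permits full rate adaptation (Corollary~\ref{cor}). In the Gaussian model it stays bounded as the eavesdropper's gains grow, whereas the key needed for resolvability diverges. If she is strictly stronger in every state and the key only covers a one-time pad, the rates reduce to those of a Gaussian broadcast channel.
\item For finely quantized regular fading laws, including Rayleigh fading, and a stronger eavesdropper with a fixed gain, we prove a square-root law for the value of additional key, with its exact constant (Theorem~\ref{thm:sqrt}).
\end{enumerate}

Our model differs from that of \cite{guobloch}, where the transmitter sees the receiver's output and distills keys from it. Here the echo has its own noise, the key rates are parameters, and the receiver knows the state. Our converse does not cover feedback of the receiver's output or general discrete channels.

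Several tools come from earlier work. The Gaussian case of Lemma~\ref{lem:mono} is the single-crossing property of \cite{gwsv}, which was applied to codes in \cite{bustin,bsps}. The Gaussian case of Lemma~\ref{lem:layers} is essentially in \cite{mgs,bustin}. The binary case of Lemma~\ref{lem:mono} is a differential relative of Mrs.\ Gerber's lemma \cite{wz} and uses the entropy derivative of \cite{measson}. The converse uses a change of measure in the spirit of \cite{tyagi} and an entropy estimate in the spirit of \cite{pw}. The low-power probing signal is borrowed from covert sensing \cite{tahmasbi}.

\section{Notation}\label{sec:notation}
Logarithms are natural. We write $\HH$ for discrete or differential entropy, $\II$ for mutual information, $\DD$ for relative entropy, $\VV$ for total variation, and $h_b$ for the binary entropy function.

The symbol $N(\nu)$ denotes a vector of i.i.d.\ noise at \emph{level} $\nu\ge0$, independent of everything else. Over the reals, its entries are centered Gaussians of variance $\nu$. Over $\mathbb F_2$, they are Bernoulli with parameter $(1-e^{-2\nu})/2$. In both cases, adding independent noises adds their levels. Let $\eta(\nu)$ be the entropy of one entry. In the two cases,
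\[
\eta'(\nu)=\frac1{2\nu}\qquad\text{and}\qquad \eta'(\nu)=2e^{-2\nu}\artanh(e^{-2\nu}).
\]
Thus $\eta'$ is continuous and strictly decreasing, with $\eta'(\infty)=0$.

\section{System Model and Main Results}\label{sec:model}
A state $s\in\mathcal S$, with $2\le|\mathcal S|<\infty$, is fixed and initially unknown to the transmitter (Tx). For each input $X$, the receiver (Rx) observes $Y_1$, the eavesdropper (Eve) observes $Y_2$, and Tx observes an echo $Z$. We treat two models.

In the \emph{Gaussian model},
\[
Y_1=h_sX+N_1,\qquad Y_2=g_sX+N_2,\qquad Z=f_sX+N_3,
\]
with real gains, $h_s,g_s\neq0$, and standard Gaussian noises. For a deadline $n$ and a power $P>0$, the energy sent by time $t$ is at most $tP$ for every $t\ge n$.

In the \emph{binary model}, $Y_1$, $Y_2$ and $Z$ are outputs of binary symmetric channels with crossover probabilities $h_s,g_s,f_s\in(0,\frac12)$.

We assume the following in both models.
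\begin{enumerate}
\item The noises are i.i.d.\ over time, and the echo noise is independent of the other two.
\item The numbers $f_s$ are distinct, so the echo identifies the state.
\item The channel family and the policy are public, and Rx knows $s$.
\end{enumerate}

The message $M$ and the key $L$ are independent infinite strings of fair bits. A policy chooses $X_t$ from $M$, $L$, $Z^{t-1}$ and unlimited private randomness. From the same information, Tx chooses an almost surely finite stopping time $\tau$ and a final estimate $\hat S$. For each $s$, the policy specifies prefixes $M_s$ of $M$ and $L_s$ of $L$. In state $s$, Rx forms an estimate $\hat M_s$ from $(Y_1^\tau,L_s)$. Eve observes $Y_2^\tau$, including its length. Let $\mu_s$ be the law of her observation, and let
\[
\omega_n=\int\min_{s\in\mathcal S}d\mu_s
\]
be the mass common to these laws.

\begin{definition}\label{def}
A nonnegative tuple $((R_s,K_s)_{s\in\mathcal S},E)$ is achievable if there are policies indexed by $n$, and laws $\mu^{(n)}$, such that for every $s$,
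\begin{gather}
\tfrac1n\HH(M_s)\to R_s,\qquad \tfrac1n\HH(L_s)\to K_s,\qquad \PP_s(\tau>n\text{ or }\hat M_s\ne M_s)\to0,\label{eq:rel}\\
\PP_s(\hat S\ne s)\to0,\qquad \liminf_n-\tfrac1n\log\PP_s(\hat S\neq s)\ge E,\label{eq:sense}\\
\VV\big(P_{M,Y_2^\tau|s},\,P_M\times\mu^{(n)}\big)\to0.\label{eq:strong}
\end{gather}
It is weakly achievable if \eqref{eq:strong} is replaced by
\begin{equation}\label{eq:weak}
\II(M_s;Y_2^\tau)=o(n)\ \text{ in every state }s,\qquad\text{and}\qquad\limsup_n\omega_n>0.
\end{equation}
\end{definition}

Under \eqref{eq:strong}, Eve asymptotically does no better than guessing. In particular, her detection exponent is zero. Condition \eqref{eq:strong} implies \eqref{eq:weak}: it gives $\omega_n\to1$, and a maximal coupling with Fano's inequality gives the bound on the leakage. If $\omega_n\to0$, then Eve can discard the state of least likelihood with vanishing error. With two states, she then knows the state.

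Table~\ref{tab} puts the two models on a common scale. There, $\beta_s$ and $\sigma_s$ are the noise levels of Rx and Eve. Define
\[
\sigma=\max_s\sigma_s,\qquad d_s=\sigma-\sigma_s,\qquad b_s=\beta_s+d_s,\qquad E^*=\min_{s\ne s'}D_{s,s'}.
\]
If Tx adds noise of level $d_s$, then Eve's level becomes $\sigma$ and Rx's level becomes $b_s$.

\begin{table}[ht]
\caption{Parameters of the two models}\label{tab}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $\beta_s$ & $\sigma_s$ & $\bar P$ & $D_{s,s'}$\\\hline
Gaussian & $g_s^2/h_s^2$ & $1$ & $P\min_s g_s^2$ & $(f_s-f_{s'})^2\bar P/(2g_s^2)$\\\hline
Binary & $-\frac12\log(1-2h_s)$ & $-\frac12\log(1-2g_s)$ & $\infty$ & $\DD(\mathrm{Bern}(f_s)\Vert\mathrm{Bern}(f_{s'}))$\\\hline
\end{tabular}
\end{table}

A \emph{profile} is a nondecreasing function $\theta:(-\infty,\bar P)\to[0,\infty]$ that vanishes on the negative reals. For a profile $\theta$, set
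\begin{equation}\label{eq:I}
I_\theta(\nu,a)=\int_a^{\bar P}\eta'\big(x+\max\{\nu,\theta(x)\}\big)\,dx .
\end{equation}

\begin{theorem}\label{thm:main}
In both models, a tuple is achievable if and only if it is weakly achievable. This holds if and only if $E\le E^*$ and there are a profile $\theta$ and numbers $a_s\in[-d_s,\bar P]$ such that, for every $s\in\mathcal S$,
\begin{align}
R_s&\le I_\theta(b_s,a_s),\label{eq:R1}\\
R_s&\le K_s+I_\theta(b_s,a_s)-I_\theta(\sigma,a_s).\label{eq:R2}
\end{align}
\end{theorem}

The profile describes a stack of thin code layers. The layer at height $x$ is interfered with by the layers beneath it. Its rate is $\eta'(x+\theta(x))\,dx$, so it tolerates channel noise up to level $\theta(x)$. An observer at level $\nu$ obtains information $I_\theta(\nu,a)$ about the layers above $a$. In state $s$, the layers above $a_s$ carry a wiretap code with a key, and those below are filled at random. Negative heights stand for the added noise $N(d_s)$, part of which can also carry the code. The states are coupled because they must share $\theta$.

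The choice $\theta\equiv0$, $a_s=-d_s$ makes Eve's observation i.i.d. It gives the resolvability rate of \cite{guobloch}: the key rate plus Rx's mutual information minus Eve's, capped by Rx's mutual information. The next result describes the two ends of the tradeoff.

\begin{corollary}\label{cor}
Let $E\le E^*$.
\begin{enumerate}
\item The largest rates $C_s=\eta(\bar P+b_s)-\eta(\beta_s)$ are simultaneously achievable if and only if
\[
K_s\ge\eta(\sigma)-\eta(\sigma_s)+\eta(\bar P+b^*)-\eta(b^*)\quad\text{for all }s,\qquad b^*=\max\{\sigma,\min_jb_j\}.
\]
In the Gaussian model this reads $K_s\ge\min\{\frac12\log(1+\bar P),\ \max_jC_j\}$.
\item In the Gaussian model, suppose that $b_1\ge\dots\ge b_{|\mathcal S|}>1$. Rates $(R_s)$ are achievable with $K_s=R_s$ if and only if there are $\bar P=x_0\ge x_1\ge\dots\ge x_{|\mathcal S|}\ge0$ with
\[
R_s\le\sum_{j\le s}\frac12\log\frac{x_{j-1}+b_j}{x_j+b_j}\quad\text{for all }s.
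\]
\end{enumerate}
\end{corollary}
\textit{Proof:} Appendix D. \hfill$\blacksquare$

Resolvability at full rate requires the key rate $\frac12\log(1+\bar P)$ in the Gaussian model. By Part 1, the best rate of Rx is always enough, however strong Eve is. The rates in Part 2 are the cumulative rates of a Gaussian broadcast channel. When Eve's gain is constant, they are the rates that the broadcast approach \cite{steiner} delivers with no state knowledge at the transmitter. Sensing then improves the rates only if there is key beyond the one-time pad.

We next quantify that improvement. Take the Gaussian model with a constant gain for Eve that is at least every $|h_s|$. Let $B=1/h^2$ be random, with distribution function $F$. Rounding $B$ up to a finite set of levels gives a finite state set; values above the largest level receive rate zero. Let $\bar R(\kappa)$ be the supremum of the expected rate over all such finite sets and all rates achievable with $K_s=R_s+\kappa$. The proof below shows that $\bar R(\kappa)$ does not depend on Eve's gain.

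\begin{theorem}\label{thm:sqrt}
Let $B$ have a bounded continuous density $p$ on $(0,\infty)$. Suppose that, for each $x\in[0,P]$, the function $b\mapsto F(b)/(x+b)$ has a unique maximizer $\theta^*(x)\in(0,\infty)$. Suppose also that $\theta^*$ has a continuous positive derivative, and let $\xi$ be its inverse. Then, as $\kappa\downarrow0$,
\[
\bar R(\kappa)=\frac12\int_0^P\frac{F(\theta^*(x))}{x+\theta^*(x)}\,dx+\sqrt\kappa\int_{\theta^*(0)}^{\theta^*(P)}p(b)\sqrt{\xi'(b)}\,db+o(\sqrt\kappa).
\]
\end{theorem}
\textit{Proof:} Appendix E. \hfill$\blacksquare$

The first term is the expected rate of the broadcast approach. The second arises because Rx needs very little key to decode the layers just beyond its reach: a slice of thickness $\epsilon$ gives rate of order $\epsilon$ for extra key of order $\epsilon^2$.

\section{Numerical Example}
Consider the binary channels used in \cite{guobloch}, with $(h_0,g_0)=(0.1,0.06)$ and $(h_1,g_1)=(0.15,0.03)$. We supply the key rates that feedback yields there when the two noises are independent. In bits, these are $K_0=h_b(0.1)\approx0.469$ and $K_1=h_b(0.15)\approx0.610$.

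Let $\theta$ be constant on $[0,\infty)$, with $\log2-\eta(\theta)=K_0$. The levels $\sigma<b_0<\theta<b_1$ correspond to crossover probabilities of about $0.06$, $0.10$, $0.12$ and $0.17$. With $a_0=0$, we have $I_\theta(b_0,0)=I_\theta(\sigma,0)=K_0$, so $R_0=K_0$ is achievable. With $a_1=-d_1$, the value $I_\theta(b_1,a_1)$ is Rx's capacity, and
\[
I_\theta(\sigma,a_1)=K_0+h_b(0.06)-h_b(0.03)\approx0.602<K_1 .
\]
Hence Rx's capacity is achievable in state $1$. Table~\ref{tab2} compares the schemes. With these keys, sensing privacy costs no rate, while resolvability halves the worst-case rate.

\begin{table}[ht]
\caption{Secrecy rates in bits per channel use}\label{tab2}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & $R_0$ & $R_1$ & Designed to hide the state\\\hline
One-time pad & $0.469$ & $0.390$ & no\\\hline
Resolvability with uniform inputs & $0.327$ & $0.194$ & yes\\\hline
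Theorem~\ref{thm:main} & $0.469$ & $0.390$ & yes\\\hline
\end{tabular}
\end{table}

For Rayleigh fading, $F(b)=e^{-1/b}$ and $\xi(b)=b^2-b$, so Theorem~\ref{thm:sqrt} applies. At $P=20$, its first two terms are approximately $0.78+0.80\sqrt\kappa$ nats.

\section{Proof of Theorem \ref{thm:main}}
Sections~\ref{sec:desc} and~\ref{sec:analysis} show that the stated region is achievable. Section~\ref{sec:converse} shows that it contains every weakly achievable tuple.

When working in state $s$ of the Gaussian model, we multiply the input by $g_s$ and $Y_1$ by $g_s/h_s$. In both models, Rx and Eve then see this \emph{scaled input} in noise of levels $\beta_s$ and $\sigma_s$. Its power limit is $P_s=g_s^2P$ in the Gaussian model, and we put $P_s=\infty$ in the binary model. We write $\Lambda_{s,s'}(t)$ for the log-likelihood ratio of $s$ against $s'$ that Tx computes from its first $t$ inputs and echoes.

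\subsection{Policy Description}\label{sec:desc}
Fix $\theta$ and $(a_s)$ satisfying \eqref{eq:R1} and \eqref{eq:R2}. Fix $E'\in(0,E^*)$ and $\delta>0$ with $(1-\delta/\bar P)E^*>E'$.

\subsubsection{The common signal}
We first discretize the profile. Choose a finite $x_0\in(0,\bar P)$, with $x_0>\bar P-\delta$ in the Gaussian model. Cut the integral \eqref{eq:I} at $x_0$ and replace $a_s$ by $\min\{a_s,x_0\}$. On $[0,x_0]$, raise $\theta$ to at least $\min\{\sigma,\min_sb_s\}$, which changes none of the integrals in \eqref{eq:R1} and \eqref{eq:R2}. Then replace $\theta$ by a finite, positive, nondecreasing step function, equal to $\theta_i$ on $(x_i,x_{i-1})$. Here $x_0>x_1>\dots>x_k=0$, and every nonnegative $a_s$ is a grid point. By dominated convergence, these choices can be made so that each integral changes by less than $\delta$.

For $1\le i\le k$, put
\[
p_i=x_{i-1}-x_i,\qquad r_i=\eta(x_{i-1}+\theta_i)-\eta(x_i+\theta_i).
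\]
Layer $i$ consists of $\lceil e^{\ell r_i}\rceil$ independent words $\mathbf c_i(j)$ of length $\ell$, each distributed as $N(p_i)$. Let $\mathcal C$ denote all these words, and let $J_1,\dots,J_k$ be independent uniform indices.

\begin{lemma}\label{lem:layers}
For $0\le j\le k$ and $\nu>0$,
\[
\lim_{\ell\to\infty}\frac1\ell\,\HH\Big(\sum_{i>j}\mathbf c_i(J_i)+N(\nu)\,\Big|\,\mathcal C\Big)=\eta(\nu)+\int_0^{x_j}\eta'\big(x+\max\{\nu,\theta(x)\}\big)\,dx .
\]
\end{lemma}
\textit{Proof:} Appendix A. \hfill$\blacksquare$

In state $s$, a block of scaled inputs is
\[
X^\ell=\sum_{i=1}^k\mathbf c_i(J_i)+N(d_s).
\]
Eve receives $\sum_i\mathbf c_i(J_i)+N(\sigma)$. For every realization of $\mathcal C$, the law of this block is the same in all states.

We now specify the part $U_s$ of the block that will carry the code. If $a_s=x_j$, let $U_s=(J_1,\dots,J_j)$. If $a_s<0$, which occurs only in the binary model, split $N(d_s)$ as $N(-a_s)+N(d_s+a_s)$, and let $U_s$ consist of all the indices and the first summand. In both cases $U_s$ takes finitely many values, and
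\begin{equation}\label{eq:limits}
\tfrac1\ell\II(U_s;Y_1^\ell|\mathcal C)\to I_\theta(b_s,a_s),\qquad\tfrac1\ell\II(U_s;Y_2^\ell|\mathcal C)\to I_\theta(\sigma,a_s)
\end{equation}
for the discretized profile. For $a_s=x_j$, subtract case $j$ of Lemma~\ref{lem:layers} from case $0$. For $a_s<0$, use case $0$ and the fact that the output at level $\nu\in\{b_s,\sigma\}$ has entropy $\ell\eta(\nu+a_s)$ given $U_s$ and $\mathcal C$.

To remove the randomness of $\mathcal C$, fix a large $\ell$ and concatenate many independent blocks, each with its own copy of $\mathcal C$. Mutual informations and energies add over these blocks. By the law of large numbers, some realization of the copies makes their averages as close as desired to their means. Fix it, and call the concatenation a block, again of length $\ell$. We now have deterministic layers with three properties:
\begin{itemize}
\item The law $Q$ of $Y_2^\ell$ does not depend on $s$.
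\item The rates $I_{1,s}=\II(U_s;Y_1^\ell)/\ell$ and $I_{2,s}=\II(U_s;Y_2^\ell)/\ell$ satisfy
\begin{equation}\label{eq:slack}
R_s\le I_{1,s}+2\delta,\qquad R_s\le K_s+I_{1,s}-I_{2,s}+4\delta.
\end{equation}
\item In the Gaussian model, the mean scaled power $P'$ lies in $(\bar P-\delta,\bar P)$.
\end{itemize}

\subsubsection{Encoding}
Let $m=\lfloor(n-\sqrt n)/\ell\rfloor$ and $n_0=n-m\ell$. The first $n_0$ inputs are independent probes. They are equiprobable values $\pm n^{-3/16}$ in the Gaussian model and fair bits in the binary model. From their echoes, Tx forms the maximum likelihood estimate of the state. It then sends $m$ blocks with the code for that state.

The code for state $s$ has a word $u_s^m(M_s,L_s,G)$ for each value of the message, the key and a private uniform index $G$. The words are drawn i.i.d.\ from the law of $U_s$. Per channel use, the three indices have rates
\[
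R_s-3\delta,\qquad K_s+3\delta,\qquad I_{1,s}-R_s+2\delta .
\]
Tx passes each letter of the selected word through $P_{X^\ell|U_s}$, using private randomness. If $R_s\le3\delta$, it sends no message and draws the letters i.i.d.\ instead. In the Gaussian model, Tx divides the result by $g_s$, and sends zeros if the result would violate the energy limit.

\subsubsection{Stopping rule and decoding}
Tx stops at the first $t\ge n$ at which some $s$ satisfies $\min_{s'\ne s}\Lambda_{s,s'}(t)\ge nE'$, and it declares that $s$. After time $n$, it sends $\sqrt P$ in the Gaussian model and $0$ in the binary model. The $f_s$ are distinct, so $\tau$ is almost surely finite. Rx uses $L_s$ to decode $(M_s,G)$ from the $m$ blocks.

\subsection{Policy Analysis}\label{sec:analysis}
\subsubsection{Secrecy and reliability}
We use two standard facts about i.i.d.\ random codebooks on a memoryless channel with a finite input alphabet. At rates below the mutual information, the expected decoding error vanishes. At rates above it, the expected total variation between the output law and the i.i.d.\ output law vanishes \cite{hanverdu,cuff}.

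The pair $(M_s,G)$ has rate $I_{1,s}-\delta$, so Rx decodes it reliably. By \eqref{eq:slack}, the pair $(L_s,G)$ has rate at least $I_{2,s}+\delta$. Hence, for each message, Eve's $m$ blocks have a law whose expected distance from $Q^{\otimes m}$ vanishes. Averaged over codebooks, the input blocks are i.i.d., so in the Gaussian model their empirical scaled power tends to $P'$ in probability. For each $s$, fix a sequence of codebooks for which all three conclusions hold, on average over the message.

\subsubsection{Sensing}
The preliminary estimate is correct with probability tending to one. In the Gaussian model this is because the probing energy $n_0n^{-3/8}$ diverges. That energy is also $o(n)$, and $P'<P_s$, so the energy limit intervenes with vanishing probability.

In state $s$, the ratio $\Lambda_{s,s'}(n)/n$ therefore tends in probability to $D_{s,s'}P'/\bar P$ in the Gaussian model and to $D_{s,s'}$ in the binary model. Both limits exceed $E'$, so $\PP_s(\tau=n)\to1$. On the event $\hat S=s'\ne s$ we have $\Lambda_{s',s}(\tau)\ge nE'$. A change of measure gives
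\[
\PP_s(\hat S\ne s)\le(|\mathcal S|-1)e^{-nE'}.
\]

\subsubsection{Sensing privacy}
In the binary model, Eve sees fair bits during probing. In the Gaussian model, the $\chi^2$ divergence of her $n_0$ samples from pure noise is
\[
\cosh\big(g_s^2n^{-3/8}\big)^{n_0}-1\to0 .
\]
Consider an ideal system that uses the code of the true state, ignores the energy limit and stops at $n$. It agrees with the actual system with probability tending to one. In the ideal system, the probing observations are independent of $M$ and of the later blocks. Thus \eqref{eq:strong} holds, with $\mu^{(n)}$ the law of $n_0$ fair bits or noise samples followed by $Q^{\otimes m}$.

Letting $\delta\to0$ and $E'\to E^*$ slowly with $n$ proves achievability. If the $h_s$ are distinct, Rx need not be told the state. The probes can be taken from $n_0=o(n)$ extra key bits, and Rx can then estimate the state as Tx does.

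\subsection{Converse}\label{sec:converse}
We need two lemmas. In both, $W$ takes finitely many values, $X^n$ is jointly distributed with $W$, and $\|X^n\|^2\le nP_0$ in the Gaussian model. In the binary model, put $P_0=\infty$.

\begin{lemma}\label{lem:mono}
There is a nondecreasing function $u_W:(0,\infty)\to[0,P_0]$ such that
\[
\frac{d}{d\nu}\HH(X^n+N(\nu)\mid W)=n\,\eta'\big(\nu+u_W(\nu)\big).
\]
Moreover, $u_W\le u_\emptyset$, where $u_\emptyset$ is the function obtained without conditioning.
\end{lemma}
\textit{Proof:} Appendix B. \hfill$\blacksquare$

\begin{lemma}\label{lem:stable}
Fix $\nu>0$ and $\Delta<\infty$. Suppose that the conditional law of $\tilde T$ given $(W,X^n)$ has average relative entropy at most $\Delta$ from that of $X^n+N(\nu)$. Then
\[
\HH(\tilde T\mid W)=\HH(X^n+N(\nu)\mid W)+O(\sqrt n),
\]
where the constant depends only on $\nu$, $\Delta$ and $P_0$.
\end{lemma}
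\textit{Proof:} Appendix C. \hfill$\blacksquare$

\subsubsection{A common law for Eve}
Take policies satisfying \eqref{eq:rel}, \eqref{eq:sense} and \eqref{eq:weak}, along a subsequence on which $\omega_n\ge\omega>0$. Cut the transmission at time $n$. If $\tau<n$, pad the input with zeros in the Gaussian model and with fair bits in the binary model. Eve can simulate the resulting $Y_2^n$ from $Y_2^\tau$ without knowing $s$. Hence $\II(M_s;Y_2^n)=o(n)$ in state $s$. Writing $\mu_s$ now for the law of $Y_2^n$, there is also a probability measure $\bar\mu$ with
\begin{equation}\label{eq:common}
\omega\bar\mu\le\mu_s\qquad\text{for all }s .
\end{equation}

Fix $s$. Let $X^n$ be the scaled input, and put $W=(M_s,L_s)$ and $\Omega=(W,X^n,\min\{\tau,n+1\})$. By Assumption 1, $\Omega$ is independent of the noises of Rx and Eve. Define a law $\tilde\PP$ of $(\Omega,Y_2^n)$ by
\[
\frac{d\tilde\PP}{d\PP_s}=\frac{d\bar\mu}{d\mu_s}(Y_2^n)\le\frac1\omega .
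\]
Under $\tilde\PP$, the observation $Y_2^n$ has law $\bar\mu$. Until the analysis of the exponent, information quantities are computed under $\tilde\PP$ unless marked otherwise. With fresh noise, set
\[
T_\nu=X^n+N(\nu-d_s),\qquad\nu>d_s .
\]
The channels from $X^n$ to $T_{b_s}$ and to $T_\sigma$ are the true channels of Rx and Eve.

We have $\DD(\tilde\PP\Vert\PP_s)\le\log(1/\omega)$. By the chain rule, the conditional law of $Y_2^n$ given $\Omega$ has average relative entropy at most $\log(1/\omega)$ from that of $T_\sigma$. This bound survives adding noise to both variables. By convexity, it also survives conditioning only on $X^n$ or on $(M_s,X^n)$. Lemma~\ref{lem:stable} then gives
\begin{align}
\HH(T_\nu)&=\HH\big(Y_2^n+N(\nu-\sigma)\big)+o(n)\qquad(\nu\ge\sigma),\label{eq:same}\\
\II(M_s;T_\sigma)&=\II(M_s;Y_2^n)+o(n).\label{eq:leak}
\end{align}
The entropy on the right of \eqref{eq:same} is determined by $\bar\mu$, so it does not depend on $s$.

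\subsubsection{Bounds on the rates}
The conditional law of $M_s$ given $Y_2^n$ is the same under $\tilde\PP$ and $\PP_s$. If $M_s$ ranges over $\mathcal M_s$, then \eqref{eq:common} yields
\[
\log|\mathcal M_s|-\HH(M_s|Y_2^n)\le\omega^{-1}\,\II_{\PP_s}(M_s;Y_2^n)=o(n).
\]
With \eqref{eq:leak}, this gives $\HH(W|T_\sigma)\ge\HH(M_s|T_\sigma)\ge nR_s-o(n)$.

The law of $\Omega$ under $\tilde\PP$ is at most $1/\omega$ times its original law. It follows that $\HH(W)\ge n(R_s+K_s)-o(n)$. It also follows that the decoder recovers $M_s$ from $T_{b_s}$, $L_s$ and $\min\{\tau,n+1\}$ with vanishing error. The last of these variables has entropy $O(\log n)$, so Fano's inequality gives $\HH(W|T_{b_s})\le nK_s+o(n)$. Combining the three estimates,
\begin{align}
nR_s&\le\II(W;T_{b_s})+o(n),\label{eq:c1}\\
n(R_s-K_s)&\le\II(W;T_{b_s})-\II(W;T_\sigma)+o(n).\label{eq:c2}
\end{align}

\subsubsection{Extracting the profile}
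Apply Lemma~\ref{lem:mono} with $P_0=P_s$, and consider the functions $u_\emptyset(\nu-d_s)-d_s$ and $u_W(\nu-d_s)-d_s$ on $(d_s,\infty)$. They are nondecreasing, with values in the compact extended interval $[-d_s,P_s]$. By Helly's selection theorem, they converge pointwise along a further subsequence, for all $s$ at once. Call the limits $u_s$ and $w_s$. These are nondecreasing, and $-d_s\le w_s\le u_s\le P_s$.

Since $\II(W;T_\nu)\to0$ as $\nu\to\infty$, Lemma~\ref{lem:mono} and dominated convergence give
\begin{equation}\label{eq:area}
\frac1n\II(W;T_{\nu_0})\to\int_{\nu_0}^\infty\big[\eta'(\nu+w_s(\nu))-\eta'(\nu+u_s(\nu))\big]\,d\nu\qquad(\nu_0>d_s).
\end{equation}
An integrable dominating function is $\eta'(\nu-d_s)-\eta'(\nu-d_s+P_s)$.

In the same way, $[\HH(T_{\nu_2})-\HH(T_{\nu_1})]/n$ tends to $\int_{\nu_1}^{\nu_2}\eta'(\nu+u_s(\nu))\,d\nu$. By \eqref{eq:same}, this integral does not depend on $s$ when $\sigma\le\nu_1<\nu_2$. Since $\eta'$ is strictly decreasing, all the $u_s$ agree almost everywhere on $(\sigma,\infty)$. Let $u$ be their common right-continuous version there, and set $u=u(\sigma+)$ on $(0,\sigma]$.

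Some state has $d_s=0$ and some state has $P_s=\bar P$, so $0\le u\le\bar P$. Monotonicity gives $u_s\le u$ on $(d_s,\infty)$. Define the profile
\[
\theta(x)=\inf\{\nu>0:u(\nu)>x\},\qquad\inf\emptyset=\infty .
\]
For $a\in[-d_s,\bar P]$ and $\nu_0>d_s$, Tonelli's theorem gives
\begin{equation}\label{eq:tonelli}
\int_{\nu_0}^\infty\big[\eta'(\nu+a)-\eta'(\nu+u(\nu))\big]^+d\nu
=\int_a^{\bar P}\!\!\int_{\nu_0}^\infty\mathbf 1\{u(\nu)>x\}\big(-\eta''(\nu+x)\big)\,d\nu\,dx=I_\theta(\nu_0,a).
\end{equation}

It remains to compare the integrands in \eqref{eq:area} and \eqref{eq:tonelli}, with $a=a_s$ chosen as follows.

If $b_s\le\sigma$, take $a_s=-d_s$. Then $w_s\ge a_s$ and $u_s\le u$, so the first integrand is at most the second. Integrating over $[b_s,\infty)$ turns \eqref{eq:c1} into \eqref{eq:R1}. Integrating over $[b_s,\sigma]$ turns \eqref{eq:c2} into \eqref{eq:R2}.

If $b_s>\sigma$, take $a_s=w_s(b_s)\in[-d_s,\bar P]$. On $[b_s,\infty)$ we have $w_s\ge a_s$, and \eqref{eq:R1} follows as before. Almost everywhere on $[\sigma,b_s]$ we have $u_s=u$ and $w_s\le\min\{a_s,u\}$, so there the first integrand is at least the second. Therefore
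\[
\lim_n\frac1n\big[\II(W;T_\sigma)-\II(W;T_{b_s})\big]\ge I_\theta(\sigma,a_s)-I_\theta(b_s,a_s),
\]
and \eqref{eq:c2} gives \eqref{eq:R2}.

\subsubsection{The sensing exponent}
We return to the original laws $\PP_s$ and fix $\epsilon>0$. In the Gaussian model, $(\|Y_2^n\|^2-\|X^n\|^2)/n\to1$ in probability in every state. In a state with $P_s=\bar P$, the event $\|Y_2^n\|^2\le n(\bar P+1+\epsilon)$ thus has probability tending to one. By \eqref{eq:common}, its probability tends to one under $\bar\mu$, and is therefore at least $\omega-o(1)$ in every state. So in each state $s$, the unscaled energy sent by time $n$ is at most $n(\bar P+2\epsilon)/g_s^2$ with probability at least $\omega-o(1)$.

Under $\PP_s$, the ratio $\Lambda_{s,s'}(\min\{\tau,n\})$ is a drift plus a centered martingale of variance $O(n)$. In the Gaussian model the drift is $(f_s-f_{s'})^2/2$ times the unscaled energy. In the binary model it is at most $nD_{s,s'}$. Hence, for every $\epsilon'>0$, the event
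\[
\mathcal A=\{\tau\le n,\ \hat S=s,\ \Lambda_{s,s'}(\tau)\le n(D_{s,s'}+\epsilon')\}
\]
has $\PP_s(\mathcal A)\ge\omega-o(1)$. For $s'\ne s$,
\[
\PP_{s'}(\hat S\ne s')\ge\PP_{s'}(\mathcal A)\ge(\omega-o(1))\,e^{-n(D_{s,s'}+\epsilon')}.
\]
Thus $E\le E^*$, and the proof is complete. \hfill$\blacksquare$

\appendices
\section*{Appendix A: Proof of Lemma \ref{lem:layers}}
Let $T=\sum_{i>j}\mathbf c_i(J_i)+N(\nu)$. For $A\subseteq\{j+1,\dots,k\}$, define
\[
\nu_A=\nu+\sum_{i>j,\ i\notin A}p_i,\qquad r_A=\sum_{i\in A}r_i,\qquad\Gamma(A)=r_A+\eta(\nu_A),\qquad T_A=T-\sum_{i\in A}\mathbf c_i(J_i).
\]
Averaged over $\mathcal C$, the vector $T_A$ is distributed as $N(\nu_A)$. Hence
\[
\HH(T|\mathcal C)\le\HH\big((J_i)_{i\in A}\big)+\HH(T_A)\le\ell\,\Gamma(A)+k\log2 .
\]

For the lower bound, let $\varphi_\nu$ be the density or mass function of $N(\nu)$. Given $\mathcal C$, the density $q$ of $T$ is the average of $\varphi_\nu(\cdot-\sum_{i>j}\mathbf c_i(j_i))$ over index tuples $(j_i)$. Condition on the indices $J_i$, the selected words and $T$, and group the tuples by the set $A$ on which they agree with $(J_i)$. The group $A$ contains at most a fraction $e^{-\ell r_A}$ of the tuples. For a tuple in this group, the words outside $A$ are independent of each other and of the conditioning. The conditional mean of $q(T)$ is therefore at most $\sum_Ae^{-\ell r_A}\varphi_{\nu_A}(T_A)$. Jensen's inequality and the law of large numbers in $L^1$ give
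\[
\HH(T|\mathcal C)\ge\EE\min_A\{\ell r_A-\log\varphi_{\nu_A}(T_A)\}-k\log2=\ell\min_A\Gamma(A)-o(\ell).
\]

It remains to evaluate the minimum. Build $\nu_A$ from $\nu$ by adding the $p_i$ with $i\notin A$ in decreasing order of $i$. Just before $p_i$ is added, the level is at most $\nu+x_i$. Concavity of $\eta$ then gives
\[
\Gamma(A)\ge\eta(\nu)+\sum_{i>j}\min\{r_i,\ \eta(\nu+x_{i-1})-\eta(\nu+x_i)\}.
\]
The right side is the claimed limit. Equality holds for $A=\{i>j:\theta_i\ge\nu\}$, because $\theta_i$ is nonincreasing in $i$. \hfill$\blacksquare$

\section*{Appendix B: Proof of Lemma \ref{lem:mono}}
\emph{Gaussian model.} Let $\mathsf J(\nu)$ be the trace of the Fisher information matrix of $X^n+N(\nu)$ given $W$, averaged over $W$. De Bruijn's identity states that the entropy derivative is $\mathsf J(\nu)/2$ \cite{dct}. We therefore set $u_W(\nu)=n/\mathsf J(\nu)-\nu$. The Fisher information inequality \cite{dct}, averaged over $W$, states that
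\[
\mathsf J(\nu+\epsilon)\le\lambda^2\mathsf J(\nu)+(1-\lambda)^2n/\epsilon\qquad(0\le\lambda\le1,\ \epsilon>0).
\]
Minimizing over $\lambda$ gives $n/\mathsf J(\nu+\epsilon)\ge n/\mathsf J(\nu)+\epsilon$, so $u_W$ is nondecreasing. Since $u_W(\nu)\ge u_W(\nu')\ge-\nu'$ for all $0<\nu'<\nu$, it is nonnegative. Convexity of Fisher information gives $u_W\le u_\emptyset$. Without conditioning, the Cram\'er--Rao inequality gives $\mathsf J(\nu)\ge n/(P_0+\nu)$, so $u_\emptyset\le P_0$.

\emph{Binary model.} Let $T=X^n+N(\nu)$, let $T_{-t}$ be $T$ without its $t$th entry, and define
\[
m_t(\nu)=\EE[(-1)^{T_t}\mid T_{-t},W],\qquad\phi(m)=2m\artanh m .
\]
We have $\phi(m)=\Phi(m^2)$ with $\Phi(z)=2\sum_{i\ge1}z^i/(2i-1)$. In particular, $\phi$ is even and convex, and $\eta'(\nu)=\phi(e^{-2\nu})$.

Vary only the noise level of coordinate $t$. Then $\HH(T_{-t}|W)$ is unchanged, and $\HH(T_t|T_{-t},W)=\EE h_b((1-m_t)/2)$, where $m_t$ has derivative $-2m_t$. Summing these partial derivatives gives
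\[
\frac d{d\nu}\HH(T|W)=\sum_{t=1}^n\EE\,\phi(m_t(\nu)).
\]
Since $|m_t(\nu)|\le e^{-2\nu}$, the sum equals $n\eta'(\nu+u_W(\nu))$ for a unique $u_W(\nu)\in[0,\infty]$. Dropping $W$ replaces $m_t$ by a conditional mean of $m_t$. Convexity of $\phi$ therefore gives $u_W\le u_\emptyset$.

For monotonicity, let $T'=T+N(\epsilon)$ and $\rho=e^{-2\epsilon}$. Then $m_t(\nu+\epsilon)=\rho\,\EE[m_t(\nu)\mid T'_{-t},W]$, so
\[
\EE\,\phi(m_t(\nu+\epsilon))\le\EE\,\phi(\rho m_t(\nu))=\EE\,\psi\big(\phi(m_t(\nu))\big),\qquad\psi(y)=\Phi\big(\rho^2\Phi^{-1}(y)\big).
\]
The function $\psi$ is concave. Indeed, $\psi'(\Phi(z))=\rho^2\Phi'(\rho^2z)/\Phi'(z)$. The power series $\Phi'$ has positive coefficients, so $\log\Phi'(e^r)$ is convex in $r$, and this ratio is nonincreasing in $z$. Jensen's inequality, applied to the expectation and to the average over $t$, now gives
\[
\eta'\big(\nu+\epsilon+u_W(\nu+\epsilon)\big)\le\psi\big(\eta'(\nu+u_W(\nu))\big)=\eta'\big(\nu+\epsilon+u_W(\nu)\big).
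\]
Since $\eta'$ is strictly decreasing, $u_W(\nu+\epsilon)\ge u_W(\nu)$. \hfill$\blacksquare$

\section*{Appendix C: Proof of Lemma \ref{lem:stable}}
Let $q_w$ be the density or mass function of $X^n+N(\nu)$ given $W=w$. For a fixed $w$ and an admissible input $\mathbf x$, put $V=\log q_w(\mathbf x+N(\nu))$. We claim that, for $n\ge16$,
\begin{equation}\label{eq:mgf}
\log\EE\exp\big(\pm(V-\EE V)/\sqrt n\big)\le C,
\end{equation}
where $C$ depends only on $\nu$ and $P_0$.

In the binary model, flipping one noise bit changes $V$ by at most $\log\frac{1+e^{-2\nu}}{1-e^{-2\nu}}$. A function of $n$ independent variables with differences bounded by $c$ has centered log-moment generating function at most $n\lambda^2c^2/8$ at $\lambda$ \cite{blm}. This gives \eqref{eq:mgf}.

In the Gaussian model,
\[
\log q_w(\mathbf y)=\text{const}-\frac{\|\mathbf y\|^2}{2\nu}+\log\EE\Big[\exp\Big(\frac{\langle\mathbf y,X^n\rangle}\nu-\frac{\|X^n\|^2}{2\nu}\Big)\Bigm|W=w\Big].
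\]
The last term is $\sqrt{nP_0}/\nu$-Lipschitz in $\mathbf y$. Hence $V$ is $-\|N(\nu)\|^2/(2\nu)$ plus a $2\sqrt{nP_0}/\nu$-Lipschitz function of the noise. The first summand is $-\frac12$ times a $\chi^2_n$ variable, whose centered moment generating function at $\pm1/\sqrt n$ is bounded for $n\ge16$. A $c$-Lipschitz function of $N(\nu)$ has centered log-moment generating function at most $\lambda^2c^2\nu/2$ at $\lambda$ \cite{blm}. The Cauchy--Schwarz inequality combines these two bounds into \eqref{eq:mgf}.

Apply the Donsker--Varadhan inequality, $\EE_{Q_1}f\le\DD(Q_1\Vert Q_2)+\log\EE_{Q_2}e^f$, with \eqref{eq:mgf} for each $(w,\mathbf x)$. Averaging gives
\[
\big|\EE\log q_W(\tilde T)+\HH(X^n+N(\nu)\mid W)\big|\le(\Delta+C)\sqrt n .
\]
Finally, $\HH(\tilde T|W)=-\EE\log q_W(\tilde T)-\EE\,\DD(P_{\tilde T|W}\Vert q_W)$. The last expectation lies in $[0,\Delta]$ by convexity of relative entropy. \hfill$\blacksquare$

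\section*{Appendix D: Proof of Corollary \ref{cor}}
\emph{Part 1.} We have $I_\theta(b_s,a_s)\le C_s$, with equality exactly when $a_s=-d_s$ and $\theta\le b_s$ almost everywhere. Full rate in every state thus forces $\theta\le\min_jb_j$, and \eqref{eq:R2} becomes $K_s\ge I_\theta(\sigma,-d_s)$. The right side is smallest, for all $s$ at once, when $\theta=\min_jb_j$ on $[0,\bar P)$. Evaluating the integral gives the stated bound.

\emph{Part 2.} With $K_s=R_s$, inequality \eqref{eq:R2} reads $I_\theta(b_s,a_s)\ge I_\theta(1,a_s)$. Since $b_s>1$, this forces $\theta\ge b_s$ on $(a_s,\bar P)$. Let $x_s=\inf\{x\ge0:\theta(x)\ge b_s\}$, with $x_s=\bar P$ if the set is empty. Then $x_s\le a_s$, the $x_s$ are nonincreasing, and $\theta\ge b_j$ on $(x_j,x_{j-1})$. Therefore
\[
R_s\le I_\theta(b_s,x_s)\le\sum_{j\le s}\int_{x_j}^{x_{j-1}}\frac{dx}{2(x+b_j)},
\]
which is the stated bound. Conversely, take $a_s=x_s$, let $\theta=b_j$ on $[x_j,x_{j-1})$, and let $\theta=0$ below $x_{|\mathcal S|}$. \hfill$\blacksquare$

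\section*{Appendix E: Proof of Theorem \ref{thm:sqrt}}
\emph{Reduction.} The Gaussian integrals \eqref{eq:I} are unchanged when all levels and powers are divided by Eve's squared gain. We may thus take $\bar P=P$, $b_s=1/h_s^2$ and $\sigma\le\min_sb_s$. For a profile bounded away from zero on $[0,P)$, define
\[
R_\theta(b)=\max\{I_\theta(b,a):\ 0\le a\le P,\ I_\theta(0,a)-I_\theta(b,a)\le\kappa\}.
\]
Since $I_\theta(\sigma,a)\le I_\theta(0,a)$, Theorem~\ref{thm:main} shows that the rates $R_\theta(b_s)$ are achievable with $K_s=R_s+\kappa$.

Conversely, raise any profile to at least $\min_sb_s$ on $[0,P)$. This preserves $I_\theta(b_s,a)$, does not increase $I_\theta(\sigma,a)$, and makes the latter equal to $I_\theta(0,a)$. So every achievable rate vector is dominated by some $(R_\theta(b_s))_s$, whatever the value of $\sigma$.

The function $R_\theta$ is bounded and nonincreasing, and $B$ has a density. Rounding $B$ up can only lower $\EE R_\theta(B)$, and the loss vanishes as the grid is refined and extended. Hence
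\[
\bar R(\kappa)=\sup_\theta\EE R_\theta(B).
\]
Write $\bar R_0$ for the first term in the theorem, and put $\alpha_0=\theta^*(0)$ and $\alpha_1=\theta^*(P)$.

\emph{Lower bound.} Take $\theta=\theta^*$. Using exactly the layers with $\theta^*(x)\ge b$ satisfies the constraint with $\kappa=0$, and by Fubini's theorem it gives expected rate $\bar R_0$. For $b\in(\alpha_0,\alpha_1)$, put $x=\xi(b)$ and lower $a$ from $x$ to $x-\epsilon$. As $\epsilon\to0$,
\begin{align*}
I_\theta(0,a)-I_\theta(b,a)&=\frac12\int_{x-\epsilon}^x\frac{b-\theta^*(y)}{(y+\theta^*(y))(y+b)}\,dy=\frac{(1+o(1))\,\epsilon^2}{4\xi'(b)(x+b)^2},\\
I_\theta(b,a)-I_\theta(b,x)&=\frac12\int_{x-\epsilon}^x\frac{dy}{y+b}=\frac{(1+o(1))\,\epsilon}{2(x+b)}.
\end{align*}
Choosing $\epsilon$ so that the first quantity equals $\kappa$ makes the second equal to $(1+o(1))\sqrt{\kappa\xi'(b)}$. Fatou's lemma gives
\[
\liminf_{\kappa\downarrow0}\frac{\bar R(\kappa)-\bar R_0}{\sqrt\kappa}\ge\int_{\alpha_0}^{\alpha_1}p(b)\sqrt{\xi'(b)}\,db .
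\]

\emph{Upper bound.} The profile may depend on $\kappa$, so we use a bound that holds for all profiles. Let $\gamma$ be a bounded continuous function on $(0,\infty)$ with positive infimum. For every feasible $a$,
\begin{align*}
I_\theta(b,a)&\le I_\theta(b,a)+\frac{\gamma(b)}{\sqrt\kappa}\big[\kappa-I_\theta(0,a)+I_\theta(b,a)\big]\\
&\le\sqrt\kappa\,\gamma(b)+\frac12\int_0^P\left[\frac{\mathbf 1\{b\le\theta(x)\}}{x+\theta(x)}+\frac{\mathbf 1\{b>\theta(x)\}}{x+b}\Big(1-\frac{\gamma(b)(b-\theta(x))}{\sqrt\kappa\,(x+\theta(x))}\Big)^+\right]dx .
\end{align*}
The second line replaces the integrand by its positive part and extends the integral from $[a,P]$ to $[0,P]$. Average over $B$, and maximize over the value $t=\theta(x)$ separately for each $x$. The substitution $b_y=t+\sqrt\kappa(x+t)y$ gives
\[
\bar R(\kappa)\le\sqrt\kappa\,\EE\gamma(B)+\frac12\int_0^P\sup_{t>0}\Big[\frac{F(t)}{x+t}+\sqrt\kappa\,\Psi_\kappa(x,t)\Big]dx,
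\]
where
\[
\Psi_\kappa(x,t)=\int_0^\infty\frac{p(b_y)\,(1-\gamma(b_y)y)^+}{1+\sqrt\kappa\,y}\,dy\in\Big[0,\frac{\sup p}{\inf\gamma}\Big].
\]
The value $t=\infty$ contributes zero and can be omitted.

Fix $x>0$. The function $F(t)/(x+t)$ is continuous, vanishes at $0$ and $\infty$, and has a unique maximizer. Since $\Psi_\kappa$ is bounded, any $t_\kappa$ that attains the supremum to within $\kappa$ tends to $\theta^*(x)$. By dominated convergence,
\[
\Psi_\kappa(x,t_\kappa)\to\frac{p(\theta^*(x))}{2\gamma(\theta^*(x))}.
\]
The reverse Fatou lemma and the substitution $x=\xi(b)$ now give
\[
\limsup_{\kappa\downarrow0}\frac{\bar R(\kappa)-\bar R_0}{\sqrt\kappa}\le\EE\gamma(B)+\int_{\alpha_0}^{\alpha_1}\frac{p(b)\,\xi'(b)}{4\gamma(b)}\,db .
\]
Take $\gamma=\frac12\sqrt{\xi'}$ on $[\alpha_0,\alpha_1]$. Outside this interval, let $\gamma$ fall continuously and rapidly to a small positive constant, so that its contribution to $\EE\gamma(B)$ there is arbitrarily small. The right side then approaches $\int_{\alpha_0}^{\alpha_1}p(b)\sqrt{\xi'(b)}\,db$, which matches the lower bound. \hfill$\blacksquare$

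\end{document}
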